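\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}

\title{Universal Approximation of Heading Coordination Tasks by Rate-Constrained Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulse-coupled oscillators can synchronize or evenly spread the headings of robots that turn at a limited rate. Such robots have no identifiers, keep no record of past pulses, and send pulses with no content. We show that they can nevertheless approximate every heading coordination task that is symmetric under rotation and relabeling. Fix such a task, the number of robots, a lower bound on their turning rates, an integer \(B\), and a tolerance \(\eta>0\). Then one continuous, piecewise linear phase response function works on every directed, possibly switching network that is strongly connected over each \(B\) consecutive rounds of pulses. From a set of initial headings of measure at least \(1-\eta\), the robots follow the prescribed path within \(\eta\), up to a change of time, and stop in finite time. From such a set, any prescribed heading pattern can be formed exactly, including patterns with symmetries or repeated headings. For fixed graphs, strong connectivity is necessary for this universality. The general construction is not efficient, but for pattern formation on all-to-all networks we give one with polynomial size and time. We assume identical oscillator frequencies, a common start time, and no delays.

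Index Terms: heading control, rate constraint, pulse-coupled oscillators, phase response functions, pattern formation, switching networks
\end{abstract}

\section{Introduction} \label{sec:intro}

A group of mobile robots often has to coordinate its headings with very little communication. Pulse-coupled oscillators (PCOs) \cite{Peskin,MS} offer an especially economical way to do so. Each robot emits one empty pulse per cycle, and a robot that hears a pulse reacts according to its own phase alone. The whole controller is a single function of one variable, the phase response function (PRF).

Anglea and Wang \cite{AW} adapted this model to robots with a bounded turning rate. They obtained heading synchronization on strongly connected graphs, from headings within a half circle, and desynchronization on all-to-all graphs. They regarded the all-to-all topology as necessary for desynchronization unless other restrictions are imposed, and they asked whether the approach extends to general motion coordination. This raises a basic question: which collective behaviors of the headings can a PRF produce?

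Most of the PCO literature concerns the same two behaviors. Synchronization from arbitrary phases has been proved on trees \cite{Lyu}, and on general and changing graphs when pulses are emitted at random \cite{K12,K17}. Convergence to evenly spaced phases has been proved on all-to-all graphs \cite{GW,FW}. For all-to-all oscillators with continuous coupling, the coupling function can be designed to make chosen cluster states locally stable \cite{Kori,OMA}, and such systems can carry out finite-state computation \cite{OMA}. More general firing or phase patterns have been obtained by tuning the parameters of individual links \cite{MT,Menara}, and spiking networks with designed wiring can simulate Turing machines \cite{Maass}. None of these results lets identical oscillators on an unknown graph reach an arbitrary target from most initial conditions.

In this paper, we prove a universal approximation theorem for the model of \cite{AW} (Theorem~\ref{thr:main}). A task assigns a path of headings to each initial configuration, and need only be measurable and symmetric under rotation and relabeling. For a known number of robots, a single deterministic PRF makes the robots follow this path to any prescribed accuracy, up to a change of time, outside a set of initial headings of prescribed small measure. The same PRF serves all switching networks with a given bound on their connectivity period, and all turning rates above a given bound. If the task ends in a fixed pattern, that pattern is reached exactly. Thus, with arbitrarily high probability, robots on a directed ring can spread out evenly, split into groups of chosen sizes at chosen angles, or approximately follow a centralized controller. For all-to-all networks we also form every pattern with a PRF of polynomial size in polynomial time (Theorem~\ref{thr:complete}).

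The proof uses the small digits of the headings as both memory and messages. Encoding information in positions is known from the theory of mobile robots \cite{DDPS,Turing}, where a robot sees the positions of several other robots at once. Here a robot sees one number at a time, the difference between its heading and that of an unknown sender, and the small digits of that number are initially meaningless. We first clear these digits across the network by a deterministic imitation of random gossip (compare \cite[Sec.~6]{SS}). After that, one difference can encode the complete histories of both robots. Representing a multiset by a sum, as we do for histories, is a familiar device; see, e.g., \cite{Xu}.

Section~\ref{sec:prelim} describes the model, and Section~\ref{sec:tasks} defines coordination tasks. Section~\ref{sec:general} proves the general theorem. Section~\ref{sec:pattern} treats pattern formation, and Section~\ref{sec:conclusion} concludes.

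\section{Oscillator Preliminaries} \label{sec:prelim}

Consider \(N\ge2\) robots. We measure angles in full turns and time in oscillator periods. Robot \(i\) has heading \(\theta_i\in\T=\mathbb{R}/\Z\) and phase
\begin{equation}
\phi_i(t)=\theta_i(t)+t \pmod 1 .
\end{equation}
It fires when its phase passes through zero. On receiving a pulse, it discards any unfinished turn and starts a turn through the angle \(F(\phi_i)\), where \(F:\T\to\mathbb{R}\) is the common PRF. It turns at speed \(\rho_i\) and rests when the turn is complete. Simultaneous pulses count as one, and all robots are at rest at \(t=0\).

This is the mechanism of \cite[Sec.~III]{AW}, with \(\rho_i\) in place of \(\omega_{\max}/\omega_0\). We allow different rates and assume only that \(\rho\le\rho_i<1\) for a known \(\rho>0\). A faster robot can simply turn below its limit. When robot \(j\) fires, a receiver \(i\) has phase
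\begin{equation} \label{eq:seen}
\phi_i=\theta_i-\theta_j .
\end{equation}

The \emph{differences} of a configuration \(\theta\in\T^N\) are the \(N(N-1)\) values \(\theta_i-\theta_j\), \(i\ne j\). We write \(\|\theta-\theta'\|\) for the largest circular distance between corresponding headings. Measure on \(\T^N\) means uniform probability measure.

\begin{definition}
A \emph{network} is a sequence \(G_1,G_2,\dots\) of directed graphs on the robots, without self-loops. The \(k\)th pulse of robot \(j\) reaches robot \(i\) if and only if \((j,i)\) is an edge of \(G_k\). The network is \emph{\(B\)-connected} if the union of any \(B\) consecutive graphs is strongly connected.
\end{definition}

A fixed strongly connected graph is a \(1\)-connected network. Larger \(B\) allows changing links and lost pulses. We will use two elementary facts.

\emph{(F1) Short turns are not interrupted.} Suppose that the headings are distinct when robot \(k\) fires. Let \(g_k\) be the gap behind it, that is, the least of the numbers \((\theta_k-\theta_i)\bmod1\), \(i\neq k\). Phases increase at speed less than \(2\), so nobody fires during the next \(g_k/2\) time units. Hence any turn of size less than \(\rho g_k/2\) that starts at this pulse ends before the next pulse of any robot.

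\emph{(F2) Pulses cross every cut.} Suppose that the net turn of each robot stays at most \(\Theta\) in size. Then its \(k\)th pulse occurs in \([k-1-\Theta,k+\Theta]\). In a \(B\)-connected network, every time interval of length \(B+2\Theta+2\) therefore contains a pulse that passes from any given nonempty proper set of robots to its complement.

\section{Pulse-Based Heading Tasks} \label{sec:tasks}

A \emph{symmetry} of \(\T^N\) is a permutation of the robots followed by a common rotation. A \emph{pattern} is any \(P\in\T^N\), and its \emph{copies} are its images under symmetries.

\begin{definition}
A \emph{task} is a measurable map \(\theta\mapsto\Gamma_\theta\) into the continuous paths \([0,1]\to\T^N\), with the uniform metric. It is defined on a symmetry-invariant set of full measure, and it satisfies \(\Gamma_\theta(0)=\theta\) and \(\Gamma_{S\theta}=S\Gamma_\theta\) for every symmetry \(S\). It \emph{ends in the pattern} \(P\) if every \(\Gamma_\theta(1)\) is a copy of \(P\).
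\end{definition}

\begin{definition}
The robots \emph{perform} \(\Gamma\) with accuracy \(\eta\) by time \(T\) if \(\theta(t)=\theta(T)\) for all \(t\ge T\), and
\begin{equation} \label{eq:track}
\|\theta(t)-\Gamma_{\theta(0)}(\sigma(t))\|\le\eta ,\qquad 0\le t\le T,
\end{equation}
for some continuous nondecreasing map \(\sigma\) from \([0,T]\) onto \([0,1]\).
\end{definition}

The path of each robot may depend on the initial headings of all the others. One example is the \emph{mean heading task}, in which each robot turns along the shorter arc to the direction of \(\sum_j e^{2\pi\mathrm{i}\theta_j}\). Another is to follow, over a finite horizon, the solution of any Lipschitz feedback law \(\dot\theta=u(\theta)\) that respects the symmetries.

\section{General Coordination under Heading Rate Constraint} \label{sec:general}

Throughout this section we fix \(N\), \(B\), \(\rho\), a tolerance \(\eta\in(0,1)\), and a task \(\Gamma\). We first give the parts of the PRF that start and end the motion. We then solve the task for robots that have memory and messages, and finally remove both.

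\subsection{Phase Response Function}

We begin with a finite set \(D=-D\) of final differences. If \(\Gamma\) ends in a pattern \(P\), let \(D\) consist of \(0\) and the differences of \(P\). Otherwise let \(D\) consist of the multiples of \(1/\lceil 8/\eta\rceil\). In both cases each endpoint \(\Gamma_\theta(1)\) is within \(\eta/8\) of a configuration whose differences lie in \(D\). In the first case we always take that configuration to be the endpoint itself. Let \(d_*\) be the least distance between distinct points of \(D\), with \(d_*=1\) if \(D=\{0\}\).

Near \(D\) we will use the rule
\begin{equation} \label{eq:terminal}
F(d+u)=-\max\{u,0\},\qquad d\in D,\ |u|\le w,
\end{equation}
where \(0<w\le\rho d_*/8\).

\begin{lemma} \label{lem:terminal}
Suppose that \eqref{eq:terminal} holds, that the network is \(B\)-connected, and that all differences of \(Z\in\T^N\) lie in \(D\). If the robots are at rest at \(\theta_i=Z_i+x_i\) with \(|x_i|\le w/8\), then every \(x_i\) decreases to \(\min_jx_j\) in finite time and stays there. The time is bounded in terms of \(N\), \(B\), and the earlier net turns.
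\end{lemma}
\begin{proof}
By \eqref{eq:seen} and \eqref{eq:terminal}, a pulse from \(j\) makes \(x_i\) move down toward \(x_j\) if \(x_i>x_j\), and stops it otherwise. So no \(x_i\) increases or falls below the initial minimum.

Pulses come in bursts, one per period for each distinct value of \(Z_j\), and different bursts are at least \(d_*/2\) apart. A robot at the minimum fires at the last instant of its burst. Any robot that hears it reaches the minimum within time \(w/(4\rho)<d_*/2\), hence before the next burst. By (F2), the set of robots at the minimum grows at bounded intervals until it contains all of them.
\end{proof}

Next, choose a compact, symmetry-invariant set \(K\subset\T^N\) of measure at least \(1-\eta/4\) and a number \(0<\delta\le\eta/8\) such that:
\begin{enumerate}
\item[(K1)] the differences of each \(\theta\in K\) are at distance at least \(\delta\) from one another and from \(D\);
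\item[(K2)] if \(\theta,\theta'\in K\) and \(\|\theta-\theta'\|\le\delta\), then \(\Gamma_\theta\) and \(\Gamma_{\theta'}\) are uniformly within \(\eta/4\).
\end{enumerate}
To obtain \(K\), apply Lusin's theorem on the slice \(\theta_1=0\), after removing the null set where two differences coincide or one lies in \(D\). Take all rotations of the resulting compact set, and intersect its images under permutations. Compactness then gives \(\delta\).

Let \(h=1/M\) for a large integer \(M\). We call the multiples of \(h\) \emph{lattice points}, and \([c-h/2,c+h/2)\) the \emph{cell} of the lattice point \(c\). A \emph{table} assigns to each cell a bit \(b_c\) and an integer \(\ell_c\in\{1,\dots,L\}\), and declares some cells \emph{marked}. It defines the PRF
\begin{equation} \label{eq:F0}
F_0(\phi)=\ell_c h+b_c\,(c-\phi),\qquad \phi\text{ in the cell of }c .
\end{equation}
If \(b_c=1\), the receiver adopts the sender's heading modulo \(h\). If \(b_c=0\), it keeps its own heading modulo \(h\). The term \(\ell_ch\) moves later receptions into cells that have not yet been used.

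\begin{lemma} \label{lem:start}
There are integers \(n\) and \(L\) such that, for every sufficiently large \(M\), some table has the following property. For every \(B\)-connected network, there is an exceptional subset of \(K\), of measure at most \(\eta/4\) and independent of the rates \(\rho_i\). From every other \(\theta(0)\in K\), under \(F_0\), some robot receives a pulse while its phase is in a marked cell before time \(n\). At the first such instant, all robots are at rest and all differences are lattice points.
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:start}.
\end{proof}

Fix such a table, with \(M\) so large that
\begin{equation} \label{eq:drift}
N\big(n+N(B+6)\big)(L+1)h\le\rho\delta/8 .
\end{equation}
For a given network, we call the non-exceptional points of \(K\) \emph{good}.

\subsection{Effects of Rate Constraints on Planned Motion}

A \emph{hop} is a turn by one robot \(j\) while the others rest. It is \emph{admissible} if the headings are distinct before and after it, and its size is less than \(\eta/2\) and less than \(\rho g_k/2\) for every \(k\ne j\). Here the gaps are measured before the hop. By (F1), robot \(j\) can start an admissible hop at any pulse that it receives, and finish before the next pulse. The gap behind \(j\) itself imposes no restriction, and this is what lets robots pass each other.

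A \emph{plan} is a finite sequence of admissible hops. It traces a polygon in \(\T^N\). A heading that a robot holds between two of its hops is called \emph{intermediate}.

\begin{lemma} \label{lem:plan}
Let \(\gamma:[0,1]\to\T^N\) be continuous. Let \(a\) and \(Y\) be configurations with distinct headings, within \(\eta/5\) of \(\gamma(0)\) and \(\gamma(1)\), respectively. There is a plan from \(a\) to \(Y\) whose polygon, suitably parametrized, stays at distance less than \(\eta/4\) from \(\gamma\). It has at least \(2N\) hops. Every robot makes one of the first \(N\) hops and one of the last \(N\), and robot \(1\) hops last. These properties persist under small changes of the intermediate headings.
\end{lemma}
\begin{proof}
Approximate \(\gamma\) by a polygon from \(a\) to \(Y\) along which one robot moves at a time, with distinct headings at every vertex. Let it begin and end with \(N\) very short moves, one by each robot, with robot \(1\) last.

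A moving robot \(i\) meets a resting robot \(k\) only finitely many times. Near each meeting, all gaps except the one between \(i\) and \(k\) are bounded below. Stop \(i\) at a small distance \(s\) from \(k\). If \(i\) is moving backward, it is now ahead of \(k\), and we let it hop by \(-2s\). If \(i\) is moving forward, we let \(k\) hop by \(-2s\), then move \(i\) forward by \(2s\), and then move \(k\) forward by \(2s\). In both cases the small gap lies behind the robot that hops by \(-2s\), so this hop is admissible for small \(s\).

Along all remaining moves the headings stay distinct. Their gaps are thus bounded below, and a fine subdivision turns these moves into admissible hops. All the required inequalities are strict, which gives the last assertion.
\end{proof}

A \emph{start} is a configuration within \(\delta/8\) of \(K\) whose differences are lattice points. There are finitely many starts up to symmetry. By (K1), the differences of a start are distinct, so no symmetry other than the identity fixes it.

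Choose one start \(a\) from each class, a point \(\theta'\in K\) within \(\delta/8\) of it, and a configuration \(Z\) with differences in \(D\) that approximates \(\Gamma_{\theta'}(1)\) as above. Put
\begin{equation}
Y_1=Z_1,\qquad Y_i=Z_i+y_i\quad(i\ge2),
\end{equation}
where \(0<y_i\le\min\{\eta/20,\rho d_*/8\}\). Choose the numbers \(y_i\), for all classes together, linearly independent over \(\mathbb{Q}\) modulo the rational span of \(1\) and \(D\). Then \(Y\) has distinct headings, and Lemma~\ref{lem:plan} gives a plan from \(a\) to \(Y\) along \(\Gamma_{\theta'}\). Every other start in the class receives the image of this plan, and of \(Y\), \(Z\), and \(\theta'\), under the unique symmetry that carries \(a\) to it.

Let \(\Lambda\) be the finite set consisting of \(D\) and, for every class, the values
\begin{equation}
\pm(Y_i-Z_j),\qquad i\ge2,\ j\ne i .
\end{equation}
We can arrange the following property.

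\emph{(P) No difference at a vertex of a plan lies in \(\Lambda\), except at the final vertex for pairs that include the robot that hops last.}

Indeed, a difference of two initial headings is a lattice point away from \(D\), so it is not in \(\Lambda\). A difference \(Y_i-Y_k\) with \(i,k\ge2\) is not in \(\Lambda\), by the independence of the \(y_i\). Initial and final headings never occur at the same vertex. Every other difference in question involves an intermediate heading, which we perturb slightly.

\subsection{Analysis of an Auxiliary Network with Memory}

Consider auxiliary robots that move and fire as in Section~\ref{sec:prelim}, but have memory and receive extra information with each pulse. Robot \(i\) keeps a \emph{history} \(H_i\), which is a finite multiset of \emph{records} and is initially empty. It is \emph{asleep} while \(H_i\) is empty and \emph{awake} afterwards. Let \(a_i\) be its current heading while it is asleep, and thereafter the heading at which it woke.

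When robot \(i\) hears robot \(j\), it applies the first of the following rules that fits.
\begin{enumerate}
\item[(R1)] If \(i\) has \emph{landed}, it does nothing.
\item[(R2)] If \(j\) has landed, \(i\) turns by \(-y_i\) and lands.
\item[(R3)] If both are asleep and \(\phi_i\) is in an unmarked cell, \(i\) turns by \(F_0(\phi_i)\).
\item[(R4)] Otherwise \(i\) forms the record
\begin{equation}
r=(a_i-a_j,\,H_i,\,H_j),
\end{equation}
adds it to \(H_i\), and turns by the angle \(m(r)\) defined below.
\end{enumerate}
The first robot to land is the one that makes the last hop of the plan, and it lands by making that hop.

For a record \(r=(d,H,H')\), define recursively
\begin{equation}
A(r)=\{0\}\cup\bigcup_{r'\in H}A(r')\cup\bigcup_{r'\in H'}\big(d+A(r')\big).
\end{equation}
This is the set of offsets \(a_i-a_k\) of the awake robots \(k\) that robot \(i\) has learned of, itself included. If \(A(r)\) has \(N\) elements, it determines the configuration \(a\) up to symmetry, and the place of \(i\) in it. When \(a\) is a start, \(A(r)\) therefore tells \(i\) the plan and which hops are its own.

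We also define a counter \(\nu(r)\). Let \(q\) be the largest value of \(\nu\) on \(H\) and \(H'\), with \(q=0\) if both are empty. If \(|A(r)|=N\) and hop \(q+1\) of the plan exists and belongs to the receiver, then \(m(r)\) is that hop and \(\nu(r)=q+1\). Otherwise \(m(r)=0\) and \(\nu(r)=q\). Thus \(m(r)\) is a function of the record alone.

\begin{lemma} \label{lem:aux}
There is a time \(T_1\) such that the following holds for every \(B\)-connected network, every good \(\theta(0)\), and all rates \(\rho_i\in[\rho,1)\).
\begin{enumerate}
\item The auxiliary robots stay within \(\delta/8\) of \(\theta(0)\) until all have woken, and \(a\) is then a start.
\item They carry out its plan in order, and all have landed at \(Z\) by time \(T_1\). Every turn ends before the next pulse.
\item In every record \((d,H,H')\) that is formed, \(d\) is a lattice point, and \(H\) and \(H'\) have no element in common.
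\end{enumerate}
Moreover, the records formed in all these runs make up a finite set \(\mathcal{R}\).
\end{lemma}
\begin{proof}
Until the first reception in a marked cell, only (R3) is used. By Lemma~\ref{lem:start}, that reception occurs before time \(n\), when all differences are lattice points. It wakes a robot, and later uses of (R3) are turns by multiples of \(h\). Every pulse from an awake robot wakes its receivers, so by (F2) all robots wake within a further \(N(B+4)\) time units. No hop starts before the last robot wakes, since a hop requires \(|A(r)|=N\). By \eqref{eq:drift} and induction over pulses, each robot turns by at most \(\rho\delta/8\) in total during this period, and (F1) applies to every turn. This proves item 1.

The counters never exceed the number of hops that have been started. Hop \(q+1\) can start only when its owner has learned of hop \(q\), and the owner's counter exceeds \(q\) afterwards. Hence the hops occur in order and once each. They are admissible, so each ends before the next pulse. There are finitely many plans, so net turns are uniformly bounded. By (F2), all offsets and each new counter value reach every robot in bounded time, and every robot receives pulses at bounded intervals. The plan is therefore completed in bounded time.

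After the last hop, a robot that has not landed is at \(Z_i+y_i\), and it has no hops left. Pulses come in bursts at least \(d_*/2\) apart, and landed robots fire at the last instant of their burst. A turn under (R2) takes at most \(y_i/\rho\le d_*/8\), so it ends before the next burst. By (F2), all robots land in bounded time. This proves item 2.

The first entry of each record in \(H_i\) is a lattice point within \(\delta/4\) of some \(\theta_i(0)-\theta_k(0)\), \(k\neq i\). By (K1), it cannot also be within \(\delta/4\) of a difference \(\theta_j(0)-\theta_l(0)\) with \(j\ne i\). This proves item 3. Finally, every record is built from lattice points in a bounded number of receptions, so \(\mathcal{R}\) is finite.
\end{proof}

From the first marked reception on, the configurations at pulse times belong to a finite set, up to rotation, and so do the turns. Hence there is a margin \(\mu>0\), common to all these runs: from that reception on, distinct pulse times are at least \(\mu\) apart, and every turn ends at least \(\mu\) before the next pulse, even at the slowest rate \(\rho\).

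\subsection{Coordination with Heading Rate Constraint}

We now return to the memoryless robots of Section~\ref{sec:prelim} and prove the main result.

\begin{theorem} \label{thr:main}
Let \(N\ge2\), \(B\ge1\), \(\rho,\eta\in(0,1)\), and a task \(\Gamma\) be given. There are a time \(T\) and a continuous PRF \(F\), with finitely many linear pieces and \(|F|\le\eta\), that have the following property. For every \(B\)-connected network there is a set of initial headings, of measure at least \(1-\eta\), from which, for all turning rates \(\rho_i\in[\rho,1)\):
\begin{enumerate}
\item the robots perform \(\Gamma\) with accuracy \(\eta\) by time \(T\);
\item if \(\Gamma\) ends in a pattern \(P\), then \(\theta(T)\) is exactly a copy of \(P\);
\item if the resting robots are later displaced by at most a sufficiently small \(\epsilon\), they return in finite time to a rotation of \(\theta(T)\) by at most \(\epsilon\).
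\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1: landing windows.} Choose \(0<w\le\rho\min\{d_*/8,\mu\}\) so small that each point of \(\Lambda\) is more than \(3w\) away from
\begin{itemize}
\item every other point of \(\Lambda\),
\item every difference at a vertex of a plan that is not in \(\Lambda\), and
\item every lattice point at distance at least \(\delta/2\) from \(D\).
\end{itemize}
We also require \(4w|\Lambda|\le\eta h/(8N^2)\). For \(|u|\le w\), define \(F\) near \(D\) by \eqref{eq:terminal}, and near the rest of \(\Lambda\) by
\begin{equation} \label{eq:land}
F(Y_i-Z_j+u)=-y_i-u,\qquad F(Z_j-Y_i+u)=0 .
\end{equation}
This is unambiguous. By independence, a point of \(\Lambda\setminus D\) determines both the number \(y_i\) and its sign.

\emph{Step 2: encoding the records.} Choose real numbers \(\beta(r)\), \(r\in\mathcal{R}\), that are linearly independent over \(\mathbb{Q}\) together with \(1\). Take them so close to the numbers \(m(r)\) that
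\begin{equation} \label{eq:close}
\sum_{r\in H}|\beta(r)-m(r)|\le w/8
\end{equation}
for each of the finitely many histories \(H\) in the runs of Lemma~\ref{lem:aux}. All sums over histories count multiplicity. Write \(\beta(H)=\sum_{r\in H}\beta(r)\), and assign to \(r=(d,H,H')\) the phase
\begin{equation} \label{eq:value}
v(r)=d+\beta(H)-\beta(H') \pmod 1 .
\end{equation}

The map \(v\) is injective on \(\mathcal{R}\). Indeed, \(d\) is rational, so independence shows that \(v(r)\) determines \(d\) and the integer coefficient of each \(\beta(r')\). Since \(H\) and \(H'\) are disjoint, the positive coefficients give \(H\) and the negative ones give \(H'\). For the same reason, \(v(r)\) is a lattice point only if both histories are empty. In that case its cell is marked, by (R3).

By \eqref{eq:close}, \(v(r)\) is within \(w/4\) of the phase at which an auxiliary robot forms \(r\). That phase is either a lattice point at distance at least \(\delta/2\) from \(D\), or, by (P), a difference of a plan that is not in \(\Lambda\). Hence \(v(r)\) is more than \(2w\) from \(\Lambda\). We may therefore put
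\begin{equation} \label{eq:code}
F(v(r))=\beta(r),\qquad r\in\mathcal{R}.
\end{equation}

Let \(U\) be the union of the open \(2w\)-neighborhood of \(\Lambda\) and of very small open intervals around the points \(v(r)\) and the cell boundaries. Choose these intervals so that \(U\) has length at most \(\eta h/(4N^2)\), and contains no unmarked lattice point at distance at least \(\delta/2\) from \(D\). Set \(F=F_0\) outside \(U\), and interpolate linearly wherever \(F\) is still undefined. Then \(F\) is continuous, has finitely many pieces, and satisfies \(|F|\le\eta\).

\emph{Step 3: the initial headings.} Fix a network. We use the good initial headings that have no difference in \(U+h\Z\). The set \(U+h\Z\) has length at most \(\eta/(4N^2)\), so these initial headings have measure at least \(1-3\eta/4\).

Under \(F_0\), at each pulse, every heading is congruent modulo \(h\) to one of the initial headings. So the phase at a reception is either congruent to an initial difference, or is a lattice point. In the second case it is at distance at least \(\delta/2\) from \(D\), by (K1) and \eqref{eq:drift}. Before the first marked reception, this phase thus lies outside \(U\). Up to that instant, the robots under \(F\) move exactly as the auxiliary robots do.

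\emph{Step 4: imitation of the auxiliary run.} We claim that, until the last hop is complete, the two runs have the same order of pulses, and that at each pulse all actual robots are at rest with
\begin{equation} \label{eq:invariant}
\theta_i=a_i+\beta(H_i).
\end{equation}
Here \(a_i\) and \(H_i\) are taken from the corresponding pulse of the auxiliary run.

Suppose that this holds when \(i\) hears \(j\). If (R3) applies, the phase is an unmarked lattice point outside \(U\), and both versions of robot \(i\) turn by \(F_0\). If (R4) applies and forms the record \(r\), then \eqref{eq:seen}, \eqref{eq:value}, and \eqref{eq:invariant} give \(\phi_i=v(r)\). By \eqref{eq:code}, the robot turns by \(\beta(r)\), which preserves \eqref{eq:invariant}. By \eqref{eq:close}, pulse times and the durations of turns differ from the auxiliary ones by at most \(\mu/8\). So the turns are completed, and the same robot fires next. This proves the claim.

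\emph{Step 5: landing.} After the last hop, put \(x_i=\theta_i-Z_i\) if auxiliary robot \(i\) has landed, and \(x_i=\theta_i-Y_i\) otherwise. We show by induction over bursts that, between bursts, all robots are at rest, \(|x_i|\le w/8\), and \eqref{eq:invariant} holds for the robots that have not landed.

In a burst, the robots that have not landed fire first, in the auxiliary order. A receiver that has not landed reacts as in Step 4. A landed receiver does not move, by \eqref{eq:land}. The landed robots of the burst then fire within a time \(w/4\) of one another.

Suppose that a robot \(i\) that has not landed hears a landed robot \(j\). Its phase is \(Y_i-Z_j+u\) with \(u=x_i-x_j\). We have \(|u|\le w/2\), even if \(i\) has already begun to turn during this last part of the burst. By \eqref{eq:land}, it heads for \(Z_i+x_j\). A landed receiver \(i\) heads for \(Z_i+\min\{x_i,x_j\}\), by \eqref{eq:terminal}. Each of these turns takes at most \(d_*/4\), so each receiver finishes its last turn before the next burst. A robot that makes such a turn has either already fired in this burst or belongs to another burst, so it does not fire while turning. This completes the induction.

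Thus by time \(T_1+1\) the hypotheses of Lemma~\ref{lem:terminal} have been met. The robots stop at a rotation of \(Z\) by at most \(w/8\), before a time \(T\) that is common to all cases. This proves item 2. Lemma~\ref{lem:terminal}, applied at \(\theta(T)\) with \(\epsilon\le w/8\), proves item 3.

For item 1, let \(\sigma\) run through the parameter interval of each hop while that hop is made, and be constant at other times. The headings stay within \(\eta/4\) of the corresponding point of the polygon: the errors are at most \(\delta/8\) from waking, \(w/8\) from the encoding, and \(\eta/20\) from landing. The polygon is within \(\eta/4\) of \(\Gamma_{\theta'}\). Since \(\|\theta'-\theta(0)\|\le\delta/4\), property (K2) gives \eqref{eq:track}.
\end{proof}

For fixed graphs, the connectivity assumption cannot be weakened.

\begin{proposition} \label{prop:necessary}
Consider a fixed graph that is not strongly connected. If \(\eta\) is small enough, then under any PRF the robots perform the mean heading task with accuracy \(\eta\) only on a set of initial headings of measure less than \(1/2\).
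\end{proposition}
\begin{proof}
Some nonempty proper set \(W\) of robots receives no pulses from outside. The motion of a robot in \(W\) depends only on the initial headings in \(W\). Given those headings, the mean heading has no atoms. This is because, for each \(z\in\mathbb{C}\), the direction of \(z+e^{2\pi\mathrm{i}x}\) takes any given value for at most two \(x\in\T\). So the largest conditional probability of an arc of length \(2\eta\) tends to zero with \(\eta\). By dominated convergence its expectation also tends to zero, and this expectation bounds the measure in question for every PRF.
\end{proof}

\begin{remark}
The robots are deterministic. Randomness is used only to prove that a suitable table exists. The PRF does not depend on the network, but the exceptional set of initial headings may.
\end{remark}

\begin{remark}
No robot fires while it is turning. The theorem therefore also holds if a robot abandons its turn when it fires, as required for desynchronization in \cite{AW}. Unlike the desynchronization rule there, our update \(\phi\mapsto\phi+F(\phi)\) is not monotone.
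\end{remark}

\begin{remark}
Theorem~\ref{thr:main} is an existence result. Its PRF has a separate feature for every possible record, and we give no useful bound on the number of pieces, the slopes, or \(T\). We also do not claim the theorem with an exceptional set of measure zero.
\end{remark}

\section{Pattern Formation under Heading Rate Constraint} \label{sec:pattern}

\subsection{General Networks}

\begin{corollary} \label{cor:pattern}
Let \(P\in\T^N\) be any pattern, and let \(B\ge1\) and \(\rho,\eta\in(0,1)\). One continuous, piecewise linear PRF has the following property. On every \(B\)-connected network, from a set of initial headings of measure at least \(1-\eta\), and for all rates \(\rho_i\in[\rho,1)\), the robots reach a copy of \(P\) in bounded time and stop there.
\end{corollary}
\begin{proof}
Almost every configuration has distinct headings and a unique largest gap. Number the robots in cyclic order, starting with the one just ahead of that gap. Let robot \(i\) turn forward, at constant speed and by less than a full turn, to \(\theta_1+P_i-P_1\). This is a task that ends in \(P\), so Theorem~\ref{thr:main} applies.
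\end{proof}

\begin{remark}
Taking \(P_i=i/N\) gives exact desynchronization without an all-to-all topology and without equal turning rates, two conditions imposed in \cite{AW}. Taking \(P=0\) gives synchronization without the half-circle condition. In both cases a set of initial headings of measure at most \(\eta\) is excluded.
\end{remark}

\subsection{All-to-All Networks}

When every robot hears every pulse, the robots can number themselves in one cycle, and full histories are not needed. For a pattern \(P\), let \(D\) consist of \(0\) and its differences, and let \(d_*\) be as before.

\begin{theorem} \label{thr:complete}
Let \(P\in\T^N\), let \(\rho,\eta\in(0,1)\), and put \(\delta=\min\{\eta/(4N^2),d_*\}\). There is a continuous, piecewise linear PRF whose number of pieces and Lipschitz constant are bounded by a fixed polynomial in \(N\), \(1/\rho\), and \(1/\delta\), with the following property. On the all-to-all network, from a set of initial headings of measure at least \(1-\eta\), and for all rates \(\rho_i\in[\rho,1)\), the robots reach a copy of \(P\) by time \(4+16/(\rho\delta)\) and stop there. Item 3 of Theorem~\ref{thr:main} also holds.
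\end{theorem}
\begin{proof}
Rotate \(P\) so that its headings are \(p_1=0\) and \(p_i\in[0,1-d_*]\).

\emph{Parameters.} Let \(M_0=\lceil CN^3/(\rho\delta)\rceil\). By Chebyshev's estimates, we can take the absolute constant \(C\ge16\) so that \([M_0,2M_0]\) contains more than \(N^2\) primes. A nonzero \(d\in D\) is at distance less than \(1/(8M_0^2)\) from \(M^{-1}\Z\) for at most one such prime \(M\). Otherwise two fractions with different prime denominators would coincide, so they would be integers, and \(d\) would be closer than \(d_*\) to zero. Choose a prime \(M\) in this range that is excluded by no \(d\), and put \(h=1/M\). Let \(w=c\eta/(N^7M_0^2)\), with a small absolute constant \(c\). Let \(s\) be a multiple of \(h\) in \([\rho\delta/16,\rho\delta/8]\).

The integers \(n_k=k+(2N+1)k^2\), \(0\le k\le N\), form a Sidon set, a variant of the construction in \cite{ET}. Indeed, \(n_k-n_l\) determines \(k-l\) and \(k^2-l^2\), and hence \((k,l)\) if \(k\ne l\). Also \(n_N\le4N^3\). Choose \(\varepsilon\in[0,h)\) such that \(q\varepsilon\) is more than \(3w\) from \(D-D+h\Z\) for all integers \(q\) with \(0<|q|\le2n_N\). This is possible, since the excluded fraction of \([0,h)\) is at most \(96N^7w/h<1\). Put
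\begin{equation}
e_k=\varepsilon n_k,\qquad z_i=e_N-e_{N+1-i} .
\end{equation}

\emph{The PRF.} Use \eqref{eq:terminal} near \(D\). In addition, place a window of radius \(w\) at each point \(x\in[0,1)\) of the following types, where congruences are modulo \(h\).
\begin{enumerate}
\item[(a)] \(x\equiv-e_k\) with \(1\le k<N\). Put \(F(\phi)=x'-\phi\), where \(x'\in[x,x+h)\) and \(x'\equiv e_1-e_{k+1}\).
\item[(b)] \(x\equiv z_i\) with \(i\ge2\). Put \(F(\phi)=x'-\phi\), where \(x'=p_i\) if \(|x-p_i|\le s\), and otherwise \(x'=x\pm s\) in the direction of \(p_i\) within \([0,1)\).
\item[(c)] \(x\equiv z_i-z_j\) with \(j\ge2\) and \(i\ne j\), or \(x\equiv\pm(z_i-p_j)\) with \(i\ge2\) and \(p_j\ne0\). Put \(F=0\).
\end{enumerate}
By the Sidon property and the choices of \(M\) and \(\varepsilon\), any two centers, including those in \(D\), are more than \(3w\) apart unless both have type (c). Every nonzero lattice point is also more than \(3w\) from all centers.

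At points more than \(2w\) from all centers and more than \(w\) from the cell boundaries, use the default rule \(F(\phi)=x'-\phi\), where \(x'\equiv e_1\) lies in the cell of \(\phi\). Interpolate linearly elsewhere. There are \(O(N^2M)\) pieces, with slopes \(O(1/w)\).

\emph{The motion.} Take initial headings whose gaps are at least \(\delta\) and whose differences all lie where the default rule holds. This excludes measure at most \(N^2\delta+O(N^4Mw)\le\eta\). Number the robots in their order of firing. The turns at the first \(N\) pulses, described next, have size at most \(h\). So the gaps remain at least \(\delta/2\), and (F1) applies.

We claim that after the turns at pulse \(k\le N\), there is a number \(u_k\) such that
\begin{equation}
\theta_i\equiv u_k\quad(i>k),\qquad \theta_i\equiv u_k-e_{k+1-i}\quad(i\le k).
\end{equation}
For \(k=1\) this follows from the default rule. At pulse \(k+1\), the robots that have not fired are at nonzero lattice phases and use the default rule. Those that have fired use rule (a). This gives the claim with \(u_{k+1}=u_k+e_1\). After \(N\) pulses we thus have \(\theta_i-\theta_1\equiv z_i\).

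From then on, at each pulse of robot \(1\), rule (b) moves every offset \(\theta_i-\theta_1\) that has not reached \(p_i\). The offset either takes a step \(s\) toward \(p_i\), which preserves its residue \(z_i\), or moves exactly to \(p_i\). All offsets stay in \([0,1-\delta/2]\), so these turns end before the next pulse. A robot that has reached offset \(0\) fires together with robot \(1\). Every other reception occurs at a center of type (c) or at a point of \(D\), and causes no turn. In particular, robot \(1\) no longer moves. All robots arrive within \(\lceil1/s\rceil\) further pulses of robot \(1\), which gives the time bound. Lemma~\ref{lem:terminal} gives the last assertion.
\end{proof}

\section{Conclusions} \label{sec:conclusion}

We have shown that a single phase response function can approximate any symmetric heading task for a known number of robots, outside an arbitrarily small set of initial headings. This holds under any positive rate limit and on all networks with a given connectivity period. Patterns can be formed exactly, and on all-to-all networks with polynomial size and time. In this ideal model, anonymity, empty pulses, the absence of memory, and slow turning do not restrict which of these tasks can be approximated.

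The results are theoretical, and the constructions rely on precise timing and turning. We have not treated delays or unequal oscillator frequencies. It remains open whether patterns can be formed on general networks with polynomial size and time, whether the exceptional set can be made null there, and which tasks are possible at a fixed noise level or with a monotone phase update.

\appendices

\section{Proof of Lemma \ref{lem:start}} \label{ap:start}

\begin{proof}
We choose the table at random. Independently for each cell, \(b_c\) is a fair bit, \(\ell_c\) is uniform on \(\{1,\dots,L\}\), and the cell is marked with probability \(p\). These three choices are independent of one another. Put \(\epsilon=\eta/32\), and call the \(k\)th pulses of all robots \emph{round} \(k\).

\emph{An experiment with fresh choices.} Fix a network and \(\theta(0)\in K\). First suppose that the robots fire in their initial cyclic order, that every turn is completed, and that each reception uses a newly drawn bit, integer, and mark in \eqref{eq:F0}.

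At the beginning of any round, consider the residue of robot \(1\) modulo \(h\). Suppose that during the next \(NB\) rounds the bit equals \(1\) exactly when the sender has this residue. Then no robot loses the residue, and in every \(B\) rounds another robot acquires it, until all have it. There are at most \(N^2\) receptions in a round, so this event has conditional probability at least \(2^{-N^3B}\). Once all residues agree, they continue to agree. Hence there is an integer \(n_1\), depending only on \(N\), \(B\), and \(\eta\), such that all differences are lattice points after \(n_1\) rounds with probability at least \(1-\epsilon\).

Let \(p=\epsilon/(N^2n_1)\). Then a mark is drawn in the first \(n_1\) rounds with probability at most \(\epsilon\). Every \(B\) rounds contain a reception. So there is \(n_2>n_1\), again depending only on \(N\), \(B\), and \(\eta\), such that a mark is drawn in the first \(n_2\) rounds with probability at least \(1-\epsilon\).

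Now consider two receptions by the same robot \(i\) from the same robot \(j\). The terms \(b_c(c-\phi)\) depend only on residues and bits, and not on the integers drawn. Let \(\ell\) be the integer drawn at the earlier reception, and condition on all other draws. The phase at the earlier reception is then fixed, and the phase at the later one is \(\ell h\) plus a constant. If \(Lh<1\), the two phases lie in the same cell with probability at most \(1/L\). Choose \(L\ge(N^2n_2)^2/\epsilon\). Then such a repetition occurs in the first \(n_2\) rounds with probability at most \(\epsilon\).

\emph{A random table.} Put \(\Delta=Nn_2(L+1)h\), and take \(M\) so large that \(\Delta\le\rho\delta/8\). For any table, induction over pulses and (F1) show that during the first \(n_2\) rounds no robot moves by more than \(\Delta\), every turn ends before the next pulse, and the firing order is unchanged. In particular, the headings at pulse times do not depend on the rates, and these rounds end before time \(n=n_2+1\). By (K1), receptions for different ordered pairs of robots lie in different cells.

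Reveal the entries of the table as they are used. Until a cell is used twice, the run has the same law as the experiment above. So, for each network and each \(\theta(0)\in K\), the following event has probability at least \(1-4\epsilon=1-\eta/8\): a marked reception occurs in the first \(n_2\) rounds, and all differences are lattice points at the first one.

\emph{One table for all networks.} For a fixed network, let \(Q\) be the measure of the set of \(\theta(0)\in K\) for which this event fails. It is a function of the table, and Fubini's theorem gives \(\mathbb{E}Q\le\eta/8\).

The run from \(\theta\) uses only cells that come within \(2\Delta\) of a difference of \(\theta\). The failure events for \(\theta\) and \(\theta'\) are therefore independent unless some difference of \(\theta\) is within \(4\Delta+h\) of a difference of \(\theta'\). Such pairs \((\theta,\theta')\) have measure at most \(2N^4(4\Delta+h)\). Integrating the covariances gives
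\begin{equation}
\operatorname{Var}Q\le2N^4(4\Delta+h),
\end{equation}
which tends to zero as \(M\to\infty\). By Chebyshev's inequality, so does the probability that \(Q>\eta/4\).

The variable \(Q\) depends on the network only through \(G_1,\dots,G_{n_2}\). The number of such sequences is finite and independent of \(M\). For all large \(M\), a union bound therefore gives one table with \(Q\le\eta/4\) for every \(B\)-connected network.
\end{proof}

\end{document}
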